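# On the global convergence of the mini-batch gradient diffusion for generic interpolation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the diffusion approximation of mini-batch stochastic gradient descent, with its exact degenerate covariance, for non-convex least-squares problems with at least four samples. Suppose that the parameter space is compact, that the labels form a regular value attained by the model, and that the noise is controllable. We prove that the loss tends to zero almost surely, from every initial point, as soon as one global minimum has a negative Lyapunov exponent. This is the case for all small learning rates. When the tangent kernel is irreducible at the global minima, the condition is also necessary, critical case included, and we identify the support of the limit law. Controllability is proved for generic models, for generically preconditioned analytic models whose noise vanishes only at zero loss, and, for almost all labels, for a class of two-layer networks with normalized neurons. The results concern the diffusion and not the discrete algorithm.

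**Keywords:** Global optimization, stochastic gradient descent, degenerate diffusions, almost sure convergence, Lyapunov exponents, controllability.

**MSC2020:** primary: 60J60, secondary: 90C26, 37H15, 93B05, 58J65, 68T07.

## 1 Introduction

When a model can fit its data exactly, the noise of stochastic gradient descent (SGD) vanishes at the global minima, while it typically persists at the other local minima. One would like to know whether this noise is enough to minimize the loss globally. Miclo [14] proved that it is in an isotropic toy model. If $U$ is a Morse function with minimum $0$ on a compact manifold of dimension $m$, the "fraudulent" diffusion generated by $U\Delta-\beta\langle\nabla U,\nabla\cdot\rangle$ converges a.s. to a global minimum for large $\beta$. Benaïm and Miclo [2] showed that the critical value of $\beta$ is always $m/2-1$.

Here we treat the diffusion that this toy model stands for, the stochastic modified equation of Li, Tai and E [12]. It differs from the toy model in three ways.

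- The rank of its covariance is at most the number of samples, which can be much smaller than $m$. Ellipticity, which drives the escape from local minima in [14, 2], is lost. The global convergence theorem of Wojtowytsch [19] also needs a noise that is spread in all directions.
- The global minima form a manifold, which can contain stable, unstable and neutral points. Stability was proposed as a selection mechanism by Wu, Ma and E [20], and Chemnitz and Engel [3] characterized it locally for discrete SGD through a Lyapunov exponent.
- Global convergence can fail, because the process can be caught by invariant sets, see Chen, Kunin, Yamamura and Ganguli [4] and Example 13 below.

For linear models, convergence with the exact covariance was studied by Schertzer and Pillaud-Vivien [16]. We know of no earlier global convergence theorem for this diffusion that allows arbitrary spurious local minima.

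Let $M$ be a connected Riemannian manifold of dimension $m$. Let $n\geqslant4$, let $h=(h_1,\dots,h_n):M\to\mathbb R^n$ be a smooth model, and let $y\in\mathbb R^n$ be the vector of labels. Set
$$r:=h-y,\qquad f_i:=\frac{r_i^2}{2},\qquad U:=\frac1n\sum_i f_i,\qquad \mathcal U:=\{U=0\}.$$
We allow a preconditioner $P$, that is, a smooth field of positive definite symmetric endomorphisms of $TM$. The plain algorithm has $P=\mathrm{Id}$. Fix $s\in\{0,1\}$ and put
$$F_i:=P\nabla f_i,\qquad \bar F:=P\nabla U,\qquad N_i:=F_i-s\bar F .$$
For $\eta>0$, the **mini-batch diffusion** $X$ has generator
$$L[\varphi]:=-\bar F\varphi+\frac{\eta}{2n}\sum_i\mathrm{Hess}\,\varphi\,(N_i,N_i).$$
In flat space it solves the Itô equation
$$dX(t)=-\bar F(X(t))\,dt+\sqrt{\eta/n}\,\sum_i N_i(X(t))\,dB_i(t),\tag{1}$$
where the $B_i$ are independent real Brownian motions. The case $s=1$ describes batches drawn with replacement, $\eta$ being the learning rate divided by the batch size. The case $s=0$ describes batches in which each sample is included independently. If $M$ is not compact, $X$ is defined up to its explosion time.

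We use two assumptions, neither of which involves $\eta$ or $s$.

**(R)** $\mathcal U\neq\varnothing$ and $y$ is a regular value of $h$.

**(C)** Any two points of $M\setminus\mathcal U$ can be joined by a finite concatenation of trajectories of the vector fields $F_i-F_j$.

By Sard's theorem, (R) holds for Lebesgue-almost every $y\in h(M)$. It makes $\mathcal U$ a submanifold of dimension $m-n$. The controllability assumption (C) is the subject of Theorem 4.

The **tangent kernel** at $x$ is the matrix $K(x):=(\langle\nabla h_i,P\nabla h_j\rangle(x))_{i,j}$. Under (R) it is positive definite on $\mathcal U$. Given a positive definite matrix $K$, define $A_iz:=z_iKe_i$ and $\tilde A_i:=A_i-sK/n$, where $(e_i)$ is the canonical basis of $\mathbb R^n$. Linearizing the evolution of $r(X)$ leads to
$$d\Phi(t)=-\frac1nK\Phi(t)\,dt+\sqrt{\eta/n}\,\sum_i\tilde A_i\Phi(t)\,dB_i(t),\qquad\Phi(0)=\mathrm{Id}.\tag{2}$$
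Its top Lyapunov exponent is
$$\lambda(K):=\inf_{t>0}\frac1t\,\mathbb E\ln\|\Phi(t)\|=\lim_{t\to\infty}\frac1t\ln\|\Phi(t)\|\quad\text{a.s.}$$
Call $K$ **reducible** if some permutation of the samples makes it block diagonal with at least two blocks. Introduce
$$\mathcal S:=\{p\in\mathcal U:\lambda(K(p))<0\},\qquad\mathcal R:=\{p\in\mathcal U:K(p)\text{ is reducible}\}.$$
The set $\mathcal S$ of **stable** minima is open in $\mathcal U$, since $\lambda$ is upper semicontinuous. We will check that
$$\eta\max_iK_{ii}<2\quad\Longrightarrow\quad\lambda(K)<0.\tag{3}$$

Let $\mathcal A$ be the set of accumulation points of $X(t)$ as $t\to\infty$, with $\mathcal A=\varnothing$ in case of explosion. Let $\mathcal E$ be the event that $X$ converges to a point $X(\infty)\in\mathcal S$ and that $\limsup t^{-1}\ln U(X(t))<0$. In the next three statements, (R) and (C) are assumed and $X$ starts from an arbitrary point $x\notin\mathcal U$.

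**Theorem 1** *Suppose $\mathcal S\ne\varnothing$. Then a.s. either $\mathcal E$ occurs or $\mathcal A\subset\mathcal R\setminus\mathcal S$. In particular every accumulation point of $X$ is a global minimum. Moreover $\mathbb P_x[\mathcal E,\ X(\infty)\in O]>0$ for every non-empty relatively open set $O\subset\mathcal S$.*

Nothing is assumed about the critical points of $U$ outside $\mathcal U$. In the opposite direction we have:

**Theorem 2** *Suppose $\mathcal S=\varnothing$. Then a.s. either $\mathcal A=M$ or $\mathcal A\subset\mathcal R$.*

On a compact manifold the two theorems combine as follows.

**Corollary 3** *Suppose that $M$ is compact.*

*(i) If $\mathcal S\neq\varnothing$, then $U(X(t))\to0$ a.s. If $\eta K_{ii}<2$ on $\mathcal U$ for all $i$, then $\mathbb P_x[\mathcal E]=1$.*

*(ii) If $\mathcal R=\varnothing$, then*
$$\min_{p\in\mathcal U}\lambda(K(p))<0\ \Longrightarrow\ \mathbb P_x[\mathcal E]=1,\qquad\quad\min_{p\in\mathcal U}\lambda(K(p))\geqslant0\ \Longrightarrow\ \mathbb P_x[\mathcal A=M]=1 .$$
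*In the first case, the law of $X(\infty)$ has support $\overline{\mathcal S}$, and $t^{-1}\ln U(X(t))\to2\lambda(K(X(\infty)))<0$ a.s.*

Thus in (ii), stability alone decides which minima can be selected, and the limit is never a neutral point. Miclo [14] asked whether his diffusion can charge one global minimum and avoid another. By [2] it cannot when $m\geqslant2$ and $\beta\neq m/2-1$. The mini-batch diffusion can, see Example 12.

It remains to see when (C) holds. Below, "residual" refers to the Whitney $\mathcal C^\infty$ topology.

**Theorem 4** *Assumption* (C) *holds in each of the following situations.*

*(a) $M$, $P$ and $y$ are arbitrary, and $h$ belongs to a residual set of smooth models.*

*(b) $M$ and $h$ are real-analytic,* (R) *holds, the differentials $df_1,\dots,df_n$ are never all equal outside $\mathcal U$, and $P$ belongs to a residual set of preconditioners.*

*(c) $P=\mathrm{Id}$, $M=(\mathbb S^{d-1})^k$ with $d\geqslant2$, $y$ lies outside a Lebesgue-null set, and*
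$$h_i(w)=\sum_{j=1}^k a_j\,\sigma(\langle w_j,\xi_i\rangle).$$
*Here $\sigma$ is real-analytic with $\sigma'>0$. The inputs $\xi_i\in\mathbb S^{d-1}$ are pairwise non-collinear, and any $n-2$ of them span $\mathbb R^d$. The outer weights $a_j$ are fixed, and the $2k$ numbers $a_j\sigma'(1)$ and $-a_j\sigma'(-1)$ are distinct.*

In (b) the loss is not perturbed, and $P$ can be arbitrarily close to the identity. For almost all attainable labels, this case covers every network on $\mathbb R^m$ with analytic activations and an output bias, whatever its depth (Remark 10). Since $\mathbb R^m$ is not compact, Theorem 1 does not exclude an escape to infinity there. In (c) neither the model nor the metric is perturbed, and Corollary 3 gives:

**Corollary 5** *Consider a network as in Theorem 4(c), and let*
$$\eta\,\max_{[-1,1]}(\sigma')^2\sum_ja_j^2<2 .$$
*For Lebesgue-almost every $y\in h(M)$ and every initial point, $X$ converges a.s. to weights that fit all the labels, and the loss eventually decays exponentially.*

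The width is only required to be large enough for an exact fit to exist. As in [14], we give no bound on the time spent before the exponential decay begins.

Section 2 proves Theorem 1 with $\mathcal U$ in place of $\mathcal R$. Section 3 deals with the unstable and neutral minima. It uses the correctors of Khasminskii [8] and Baxendale [1], who treat an isolated fixed point. The new difficulty is that the exponent changes, possibly in sign, as the process moves along $\mathcal U$. Section 4 proves Theorem 4, and an appendix contains three examples.

## 2 Proof of a first version of Theorem 1

The outline is that of [14]. Near a stable minimum the process is captured with positive probability, and by (C) it can get there from anywhere. A zero-one law then forbids it to keep returning to a place from which capture is uniformly likely.

We start with some general facts. The letter $C$ denotes constants whose value may change. In a relatively compact chart, the drift and diffusion coefficients of $X$ are $O(|r|)$. The residual $Z:=r(X)$ satisfies
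$$dZ=-\frac1nK(X)Z\,dt+\sqrt{\eta/n}\,\sum_i\tilde A_iZ\,dB_i+O(|Z|^2)\,dt,\tag{4}$$
where $\tilde A_i$ is computed from $K(X)$. Hence $\ln|Z|$ has locally bounded coefficients, and $X$ does not reach $\mathcal U$ in finite time.

Let $\tau$ be a stopping time not exceeding the exit time of the chart, and let $I:=\mathbb E_x\int_0^\tau|Z(t)|\,dt$. Doob's inequality gives
$$\mathbb E_x\sup_{t<\tau}|X(t)-x|\leqslant C(I+\sqrt I).\tag{5}$$
If $I<\infty$, then on $\{\tau=\infty\}$ the process converges a.s. to a point of $\mathcal U$.

Let $\mathcal L_K$ be the generator of $\Phi(t)z$, and equip $\mathbb R^n$ with the scalar product $\langle z,z'\rangle_K:=z^{\mathsf T}K^{-1}z'$. Centering reduces a sum of squares, so $\sum_i|\tilde A_iz|_K^2\leqslant\sum_i|A_iz|_K^2=\sum_iK_{ii}z_i^2$. Therefore
$$\mathcal L_K|z|_K^2\leqslant-\frac1n\sum_i(2-\eta K_{ii})z_i^2 .$$
Under the hypothesis of (3), $\mathbb E\|\Phi(t)\|^2$ thus decays exponentially. This proves (3).

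**Lemma 6** *Let $p\in\mathcal S$ and let $O$ be a neighborhood of $p$. Then $\mathbb P_x[\mathcal E,\ X(\infty)\in O]\to1$ as $x\to p$.*

**Proof**

Let $\Phi$ solve (2) with $K=K(p)$. Choose $T$ with $\mathbb E\ln\|\Phi(T)\|<0$, and then $\kappa\in(0,1)$ with $\mathbb E\|\Phi(T)\|^\kappa<1$. Take a closed coordinate ball of radius $\rho$ around $p$ which is contained in $O$ and meets $\mathcal U$ only inside $\mathcal S$. Let $\tau$ be its exit time.

Before $\tau$, the coefficients of (4) differ from the linear ones by at most $C\rho|Z|$. Gronwall's lemma gives, with $C$ independent of small $\rho$,
$$\mathbb E_x|Z(T\wedge\tau)-\Phi(T\wedge\tau)r(x)|^2\leqslant C\rho^2|r(x)|^2,\qquad\mathbb E_x\sup_{t\leqslant T\wedge\tau}|X(t)-x|^2\leqslant C|r(x)|^2 .$$
For small $\rho$, the first bound yields $\mathbb E_x[|Z(T)|^\kappa;\tau>T]\leqslant\gamma|r(x)|^\kappa$ with $\gamma<1$.

Let $D_j$ be the diameter of the stopped trajectory over $[jT,(j+1)T]$. The Markov property and the second bound give $\mathbb E_xD_j^\kappa\leqslant C\gamma^j|r(x)|^\kappa$. Hence $\mathbb E_x(\sum_jD_j)^\kappa\leqslant C|r(x)|^\kappa$, so that $\mathbb P_x[\tau<\infty]\to0$ as $x\to p$. By the Borel–Cantelli lemma, $D_j$ and $|Z(jT)|$ decay geometrically a.s. on $\{\tau=\infty\}$. So $\mathcal E$ occurs on this event, with a limit in $O$. ■

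**Lemma 7** *Under* (C), *for every non-empty open set $G\subset M\setminus\mathcal U$, the probability that $X$ hits $G$ is bounded below by a positive constant on each compact subset of $M\setminus\mathcal U$.*

**Proof**

Write $L=N_0+\frac\eta{2n}\sum_iN_i^2$, where $N_0$ is a smooth vector field. By the support theorem of Stroock and Varadhan [18], $\mathbb P_x[X(t)\in G]>0$ whenever some piecewise constant control $u$ steers $\dot x=N_0+\sum_iu_iN_i$ from $x$ into $G$ in time $t$. Since $F_i-F_j=N_i-N_j$, we can follow the path given by (C) at a speed so high that $N_0$ is negligible. Finally $x\mapsto\mathbb P_x[X(t)\in G]$ is lower semicontinuous, and compactness concludes. ■

Suppose now that $\mathcal S\ne\varnothing$. Lemmas 6 and 7 give the last assertion of Theorem 1. Let $u(x):=\mathbb P_x[\mathcal E]$, and let $\mathcal Z$ be the set of $p\in M$ such that $\liminf u(x)=0$ as $x\to p$ with $x\notin\mathcal U$. By Lévy's zero-one law, $u(X(t))\to\mathbf 1_{\mathcal E}$ a.s. on the event of non-explosion. Therefore
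$$\text{a.s., either }\mathcal E\text{ occurs or }\mathcal A\subset\mathcal Z.\tag{6}$$
The two lemmas show that $\mathcal Z\subset\mathcal U\setminus\mathcal S$. This is Theorem 1 with $\mathcal U$ in place of $\mathcal R$. Together with (3), it already proves Corollary 3(i).

## 3 Unstable and neutral minima

### 3.1 The linearized process

Let $\mathcal K$ be the open set of irreducible positive definite matrices. The operator $\mathcal L_K$ preserves homogeneity of degree $0$, so it induces an operator $G_K$ on $\mathbb S^{n-1}$. We say that a family of vector fields satisfies the **bracket condition** at a point if the Lie algebra it generates spans the tangent space there. The next lemma shows that the noise fields of $G_K$ satisfy it everywhere.

**Lemma 8** *Let $K\in\mathcal K$, and let $\mathfrak g$ be the Lie algebra generated by $\mathrm{Id}$ and the $A_i-A_j$. Then $\mathfrak gz=\mathbb R^n$ for all $z\ne0$.*

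**Proof**

The vectors $b_i:=Ke_i$ form a basis, with $\langle b_i,z\rangle_K=z_i$ and $\langle b_i,b_j\rangle_K=K_{ij}$. For this scalar product, $A_i=b_i\otimes b_i$.

We first show that $\mathfrak g$ has no non-trivial invariant subspace $W$. Write $b_i=b_i'+b_i''$ with $b_i'\in W$ and $b_i''\in W^\perp$. Invariance means that $b_i''\otimes b_i'$ does not depend on $i$. If this tensor were non-zero, all the $b_i$ would lie in one plane, which is impossible. So each $b_i$ belongs to $W$ or to $W^\perp$. As $K$ is irreducible, they all belong to the same one, and $W$ is trivial.

Let $\mathcal O$ be the orbit of a non-zero vector under the connected group with Lie algebra $\mathfrak g$. It is a connected analytic immersed submanifold, with tangent spaces $\mathfrak gz$, and it spans $\mathbb R^n$. Hence no open piece of $\mathcal O$ lies in a hyperplane.

Suppose $\dim\mathcal O<n$, and consider an open piece on which no coordinate vanishes. Define the linear form $\omega_z$ by $\omega_z(b_i)=1/z_i$. The vectors $(A_i-A_j)z$ span $\ker\omega_z$. So $\dim\mathcal O=n-1$ and $\mathfrak gz=\ker\omega_z$. We compute
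$$\omega_z([A_i,A_j]z)=K_{ij}\Big(\frac{z_j}{z_i}-\frac{z_i}{z_j}\Big).$$
Number the samples so that $K_{12}\ne0$. Applying $\omega_z$ to $[A_1-A_l,A_2-A_l]z$ shows that the non-zero cubics
$$Q_l:=K_{12}z_l(z_2^2-z_1^2)+K_{2l}z_1(z_l^2-z_2^2)+K_{l1}z_2(z_1^2-z_l^2),\qquad l=3,4,$$
vanish on our piece. Their greatest common divisor $D$ is a homogeneous polynomial in $z_1$ and $z_2$ alone, so its zeros lie in finitely many hyperplanes. On a smaller piece, the coprime polynomials $Q_3/D$ and $Q_4/D$ must therefore both vanish. But their common zero set has dimension at most $n-2$, a contradiction. ■

We can now solve Poisson equations depending on $K$. We claim that for every smooth $g$ on $\mathcal K\times\mathbb S^{n-1}$ there is a smooth $\psi$ on the same space with
$$G_K\psi+g=\pi_K[g(K,\cdot)],\tag{7}$$
where $\pi_K$ is the invariant probability of $G_K$. The right-hand side is then smooth in $K$.

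We use Hörmander's theorem [7] in the following form, see Kohn [9]. Under the bracket condition, $G_K$ is hypoelliptic and has smooth transition densities. Moreover, in Sobolev norms,
$$\|\psi\|_{q+\epsilon}\leqslant C_q(\|G_K\psi\|_q+\|\psi\|_0)\qquad\text{for all }q\geqslant0,$$
with $\epsilon>0$ and $C_q$ locally uniform in $K$. By the Chow–Rashevskii theorem, the bracket condition on a connected manifold allows any two points to be joined along the fields. So, as in Lemma 7, the diffusion on the sphere charges every open set at every positive time. It therefore satisfies Doeblin's condition, and $\pi_K$ is unique and has full support.

For fixed $K$, the function $\int_0^\infty(e^{tG_K}g-\pi_K[g])\,dt$ solves (7) and is smooth by hypoellipticity. Thus $T_K(\psi,c):=c-G_K\psi$ is a bijection onto the smooth functions, when $c\in\mathbb R$ and $\psi$ is smooth with zero spherical average. The estimate above, Rellich's theorem and injectivity show by contradiction that $\|T_K^{-1}g\|_q\leqslant C_q\|g\|_q$, locally uniformly in $K$. Smoothness in $K$ follows by iterating
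$$T_{K'}^{-1}-T_K^{-1}=T_{K'}^{-1}(T_K-T_{K'})T_K^{-1}.$$
Each iteration loses two derivatives on the sphere, which is harmless since $g$ is smooth. This proves the claim.

Apply (7) to $g=\mathcal L_K\ln|z|$, and put $\mathcal V(K,z):=\ln|z|+\psi(K,z/|z|)$. Then $\mathcal L_K\mathcal V$ does not depend on $z$, and the martingale part of $\mathcal V(K,\Phi(t)z)$ has a bracket of order at most $t$. So $t^{-1}\ln|\Phi(t)z|$ converges a.s. to this constant, for every $z\neq0$. Hence
$$\mathcal L_K\mathcal V=\lambda(K),$$
and $\lambda$ is smooth on $\mathcal K$.

Apply (7) again, to $g=\frac\eta n\sum_i(\partial_z\mathcal V\cdot\tilde A_iz)^2$. Call the solution $\chi$ and the constant $\varsigma(K)$. We have $\varsigma(K)>0$. Otherwise $g$ would vanish identically, and $\mathcal V$ would be constant along the flow of $A_1-A_2$. But this non-zero self-adjoint operator has a non-zero real eigenvalue, and $\mathcal V$ is not constant along the corresponding ray.

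### 3.2 Leaving a minimum or being captured

**Proposition 9** *Assume* (R) *and let $p\in\mathcal U\setminus\mathcal R$. There are $\delta>0$ and a compact set $H\subset M\setminus\mathcal U$ such that, for all $x\notin\mathcal U$ close enough to $p$,*
$$\mathbb P_x[\mathcal E\text{ occurs or }X\text{ hits }H]\geqslant\delta .$$

**Proof**

Take a chart centered at $p$, and $\rho>0$ such that $K(x)\in\mathcal K$ for $|x|\leqslant3\rho$. On this ball, outside $\mathcal U$, set
$$V(x):=\mathcal V(K(x),r(x)),\qquad\ell(x):=\lambda(K(x)).$$
View $\chi$ and $\varsigma$ as functions of $x$ in the same way. Note that $e^V$ is comparable to $|r|$.

Let $\Gamma[V]:=\frac\eta n\sum_i(N_iV)^2$. The quantities $N_iK$ and $LK$ are $O(|r|)$, and each differentiation of $\mathcal V$ or $\chi$ in $z$ costs a factor $|z|^{-1}$. So (4) gives
$$LV=\ell+O(e^V),\qquad L\chi=\varsigma-\Gamma[V]+O(e^V),\tag{8}$$
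and $\chi$, $N_i\chi$ and $N_iV$ are bounded. For a smooth function $\varphi$ of one variable, let $\hat\varphi:=\varphi(V)+\frac12\varphi''(V)\chi$. From (8),
$$L\hat\varphi=\varphi'(V)\big(\ell+O(e^V)\big)+\tfrac12\varphi''(V)\big(\varsigma+O(e^V)\big)+O\big(|\varphi'''(V)|+|\varphi''''(V)|\big).\tag{9}$$

Choose $c,C_0>0$ with $\varsigma\geqslant4c$ and $\Gamma[V]\leqslant C_0$ on the ball. For a large number $a$, consider the following subsets of $M\setminus\mathcal U$:
$$\begin{aligned}H&:=\{|x|\leqslant2\rho,\ V=-a\},\\ \mathcal T&:=\{|x|\leqslant2\rho,\ V\leqslant-a,\ \ell\leqslant-c/|V|\},\\ \mathcal D&:=\{|x|<2\rho,\ V<-a,\ \ell>-c/|V|\}.\end{aligned}$$
We will see that $\mathcal T$ is a trap, while in $\mathcal D$ the process $|V|$ behaves at worst like a recurrent Bessel process.

*Starting from $\mathcal T$.* Let $x\in\mathcal T$ and $v:=-V(x)\geqslant a$. Let $\tau$ be the first time at which $V(X)=-v/2$ or $|X-x|=v^{-2}$. If $a$ is large, (8) gives $LV\leqslant-c/(2v)$ before $\tau$. With $\kappa:=c/(2C_0v)\leqslant1/2$, we get
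$$Le^{\kappa V}\leqslant-\frac{c\kappa}{4v}\,e^{\kappa V}.$$
This has two consequences. First, the probability of stopping at the level $-v/2$ is at most $e^{-\kappa v/2}=e^{-c/(4C_0)}$. Second, $\mathbb E_x\int_0^\tau e^{\kappa V}dt\leqslant Cv^2$, whence
$$\mathbb E_x\int_0^\tau|Z|\,dt\leqslant Cv^2e^{-v/4}.$$
By (5), the probability of stopping at $|X-x|=v^{-2}$ tends to $0$ as $v\to\infty$. So for large $a$,
$$\mathbb P_x[\tau=\infty]\geqslant\delta_0:=\tfrac12\big(1-e^{-c/(4C_0)}\big).$$
On $\{\tau=\infty\}$, the process converges a.s. to a point of $\mathcal U$ at which $\ell<0$, and $\limsup V(X(t))/t\leqslant-c/(2v)$. Hence $\mathbb P_x[\mathcal E]\geqslant\delta_0$ on $\mathcal T$.

*Starting from $\mathcal D$.* Let $x\in\mathcal D$ with $|x|\leqslant\rho$, and let $\tau$ now be the exit time of $\mathcal D$. Apply (9) to $\varphi(V)=e^{\kappa V}$, fixing first a small $\kappa\in(0,1)$ and then a large $a$. In $\mathcal D$ we get $L\hat\varphi\geqslant c\kappa^2e^{\kappa V}$ and $0\leqslant\hat\varphi\leqslant2e^{-\kappa a}$. Therefore
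$$\mathbb E_x\int_0^\tau e^{\kappa V(X(t))}\,dt\leqslant\frac{2e^{-\kappa a}}{c\kappa^2}.\tag{10}$$
By (5), for large $a$ the probability of leaving $\mathcal D$ through $\{|x|=2\rho\}$ is at most $1/2$.

Next apply (9) to $\varphi(V)=\ln|V|$. In $\mathcal D$, for large $a$, we have $\hat\varphi\geqslant0$ and
$$L\hat\varphi\leqslant\frac{c-2c}{V^2}+O(|V|^{-3})\leqslant0 .$$
So $\hat\varphi(X(t\wedge\tau))$ is a non-negative supermartingale, and $V(X)$ stays bounded a.s. on $\{\tau=\infty\}$. In view of (10), this event is negligible.

Thus with probability at least $1/2$, the exit point belongs to $H\cup\mathcal T$. Every $x\notin\mathcal U$ close to $p$ lies in $\mathcal D\cup\mathcal T$, so the proposition holds with $\delta=\delta_0/2$. ■

### 3.3 Proofs of Theorems 1 and 2

Suppose $\mathcal S\neq\varnothing$ and let $p\in\mathcal U\setminus\mathcal R$. Proposition 9 and the strong Markov property give $u\geqslant\delta\inf_Hu$ near $p$, outside $\mathcal U$. This bound is positive by Lemmas 6 and 7. Hence $\mathcal Z\subset\mathcal R\setminus\mathcal S$, and (6) completes the proof of Theorem 1.

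Suppose $\mathcal S=\varnothing$, so that $\mathcal E=\varnothing$. Let $G\subset M\setminus\mathcal U$ be open and non-empty, and let $u_G(x)$ be the probability of hitting $G$ from $x$. By Lemma 7 and Proposition 9, $u_G$ has a positive lower limit along $M\setminus\mathcal U$ at every point of $M\setminus\mathcal R$. For $t\geqslant T$, $u_G(X(t))$ is at most the conditional probability, given the past up to time $t$, that $X$ visits $G$ after time $T$. By Lévy's zero-one law, $X$ visits $G$ at arbitrarily large times, a.s. on $\{\mathcal A\not\subset\mathcal R\}$. Letting $G$ run through a countable base proves Theorem 2.

If $M$ is compact then $\mathcal A\neq\varnothing$. So the two implications of Corollary 3(ii) and the description of the support follow from the theorems. When $\mathcal R=\varnothing$, the function $V$ is defined around the whole of $\mathcal U$, and we extend it smoothly to $M\setminus\mathcal U$. Since $\Gamma[V]$ is bounded, (8) gives $V(X(t))/t\to\lambda(K(X(\infty)))$ a.s. on $\mathcal E$. This is the stated rate.

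## 4 Proof of Theorem 4

The **orbit** of a point is the set of points that can be joined to it along the fields $F_i-F_j$. These fields vanish on $\mathcal U$, so the orbits of the other points partition $M\setminus\mathcal U$. By the Chow–Rashevskii theorem, an orbit is open as soon as the bracket condition holds at one of its points. When $y$ is a regular value, $M\setminus\mathcal U$ is connected, because $\mathcal U$ is empty or has codimension $n\geqslant2$. It is then enough to prove that
$$\text{every orbit in }M\setminus\mathcal U\text{ contains a point where the }F_i-F_j\text{ satisfy the bracket condition.}\tag{11}$$

### 4.1 Generic models and generic preconditioners

We adapt the argument of Lobry [13] for generic pairs of vector fields. Thom's transversality theorem [6] is used in this form: given countably many submanifolds of jet spaces, each of codimension larger than $m$, the sections whose jets avoid all of them form a residual set. We write $\mathrm{ad}_YW:=[Y,W]$. Near a point $x$ with $Y(x)\ne0$, we use coordinates centered at $x$ in which $Y=\partial_t$.

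*Case (a).* For residual $h$, the vector $y$ is a regular value. We exclude three further configurations at points $x\notin\mathcal U$.

1. All the $df_i(x)$ are equal. Take distinct $i,j,l$ with $r_i(x)\neq0$. The equation $df_i=df_j$ determines $dh_i(x)$ from the other $1$-jets, and $df_j=df_l$ is a non-trivial algebraic condition on the latter. The codimension is at least $m+1$.

2. For some distinct $i,j,l$, the field $Y:=F_i-F_j$ is non-zero at $x$, and $Y^qr_l(x)=0$ for $0\leqslant q\leqslant m$. Since $Y$ does not depend on $h_l$, these are $m+1$ independent conditions on the jet of $h_l$.

3. With the same notation, $Y(x)\ne0$ and $r_l(x)\neq0$, but the vectors $\mathrm{ad}_Y^q(F_l-F_j)(x)$, $0\leqslant q\leqslant2m$, do not span $T_xM$. Here the jet of $f_l$ can be varied freely. Add to $f_l$ a homogeneous polynomial $\phi$ of degree $q+1$. The brackets of order less than $q$ are unchanged at $x$, and that of order $q$ changes by $P\nabla(\partial_t^q\phi)(x)$, which is arbitrary. So these vectors define a submersion into the $m\times(2m+1)$ matrices. The matrices of rank less than $m$ form finitely many submanifolds, of codimension at least $m+2$.

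Now take any $x\notin\mathcal U$. By the first exclusion, some field $Y$ is non-zero at $x$. By the second, its trajectory reaches $\{r_l\ne0\}$. By the third, the bracket condition holds there. This is (11).

*Case (b).* Regard $P$ as a positive symmetric map from covectors to vectors. Let $\alpha:=df_1-df_3$ and $\beta:=df_2-df_3$. Near a point of $\mathcal U$ the $r_i$ are part of a coordinate system, so $\alpha\wedge\beta\not\equiv0$. The analytic set $T:=\{\alpha\wedge\beta=0\}$ is therefore covered by countably many local hypersurfaces $\{\phi=0\}$, with $d\phi\neq0$.

Consider a point $x$ of such a hypersurface at which $df_i\ne df_j$. The jet of $Y:=P(df_i-df_j)$ can be varied freely through $P$. Varying $Y$ in the direction $t^{q-1}W$, where $W\phi=1$, changes $Y^q\phi(x)$ at the rate $(q-1)!$ and leaves the lower-order derivatives unchanged. So the conditions $Y^q\phi(x)=0$, $0\leqslant q\leqslant m$, have codimension $m+1$. For residual $P$, every non-constant trajectory of $Y$ thus meets $T$ at only countably many times. Since some $Y$ is non-zero at each point outside $\mathcal U$, every orbit in $M\setminus\mathcal U$ meets $M\setminus T$.

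On $M\setminus T$, let $Y:=P\alpha$. Locally, choose a field $W_0$ with $\alpha(W_0)=0$ and $\beta(W_0)=1$. For any field $W$ in $\ker\alpha$, the symmetric tensor
$$W\otimes W_0+W_0\otimes W-\beta(W)\,W_0\otimes W_0$$
sends $\alpha$ to $0$ and $\beta$ to $W$. So we can keep $Y$ fixed and vary $P\beta$ in the direction $t^qW$. This varies $\mathrm{ad}_Y^q(P\beta)(x)$ in the direction $q!\,W(x)$ and leaves the lower-order brackets unchanged. As $\alpha(Y)>0$, the hyperplane $\ker\alpha$ is complementary to $Y$. Hence the classes modulo $Y(x)$ of the brackets of orders $0,\dots,2m$ define a submersion into the $(m-1)\times(2m+1)$ matrices. Rank deficiency has codimension $m+3$. For residual $P$, the bracket condition therefore holds on all of $M\setminus T$, and (11) follows.

**Remark 10** Suppose that $M=\mathbb R^m$ and that one parameter is an output bias, say $\partial_mh_i=1$ for all $i$. If all the $df_i$ agree at $x\notin\mathcal U$, then all the $r_i(x)$ are equal and non-zero. It follows that $dh_1(x)=dh_2(x)$, so $y_1-y_2$ is a critical value of $h_1-h_2$. By Sard's theorem, the hypothesis on the differentials in (b) holds for almost every $y$. □

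### 4.2 Generic labels and two-layer networks

In case (c) only the $n$ labels can be varied, which is too little for a transversality argument in dimension $m\geqslant n$. We use instead the fact that the noise fields are gradients. Two samples drive every orbit towards a countable set. The labels of the other samples are then generic with respect to that set.

We need Nagano's theorem [15]: for analytic vector fields, the dimension of the space spanned by their Lie algebra is constant along their trajectories. So the set where the bracket condition fails is closed and invariant under the flows.

**Proposition 11** *Let $M$ be compact, let $M$, its metric and $h$ be analytic, and let $P=\mathrm{Id}$. Suppose that for all $i\ne j$:*

*(i) the fields $\nabla h_l$, $l\notin\{i,j\}$, satisfy the bracket condition on $M$;*

*(ii) for every $c\in\mathbb R^2\setminus\{0\}$, the function $c_1h_i+c_2h_j$ has finitely many critical points.*

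*Then* (C) *holds for almost every $y$.*

**Proof**

Let $\mathcal B$ be the set where the differences of the $F_l$ fail the bracket condition. Define
$$\mathcal C_{ij}:=\{x\in M:\ \nabla f_i(x)=\nabla f_j(x),\ (r_i(x),r_j(x))\ne(0,0)\}.$$
This set depends on $y$ only through $(y_i,y_j)$.

Suppose $x\in\mathcal B\setminus\mathcal U$. Choose $i$ with $f_i(x)$ maximal, and any $j\ne i$. If $x$ is critical for $f_i-f_j$, then $x\in\mathcal C_{ij}$. Otherwise, the gradient ascent of $f_i-f_j$ from $x$ accumulates at a critical point where $f_i>f_j$, and this point lies in $\mathcal B\cap\mathcal C_{ij}$. So it suffices to show that $\mathcal B\cap\mathcal C_{ij}=\varnothing$ for almost every $y$.

We first check that $\mathcal C_{ij}$ is countable for almost every $(y_i,y_j)$. The analytic set
$$\{(x,c)\in M\times(\mathbb R^2\setminus\{0\}):\ c_1\nabla h_i(x)+c_2\nabla h_j(x)=0\}$$
is a countable union of manifolds. By (ii), their dimensions are at most $2$. On this set consider the map $(x,c)\mapsto(h_i(x)-c_1,\,h_j(x)+c_2)$. By Sard's theorem, almost all its fibres are countable. If $x\in\mathcal C_{ij}$, then $(x,(r_i(x),-r_j(x)))$ lies in the fibre of $(y_i,y_j)$, which proves the claim.

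Fix such a pair $(y_i,y_j)$ and a point $x\in\mathcal C_{ij}$. By (i), some $m$ iterated brackets of the $\nabla h_l$, $l\notin\{i,j\}$, form a basis at $x$. Form the same brackets with the fields
$$F_l-F_i=-y_l\nabla h_l+(h_l\nabla h_l-F_i).$$
Their determinant at $x$ is a polynomial in the remaining labels. When all these labels equal $-t$, its leading coefficient in $t$ is the determinant of the basis. So the polynomial is not zero, and $x\notin\mathcal B$ for almost all choices of the remaining labels.

The set of $y$ for which $\mathcal B\cap\mathcal C_{ij}\ne\varnothing$ is the projection of a $\sigma$-compact set, hence measurable. It is null by Fubini's theorem. Thus (11) holds for almost every $y$, and almost every $y$ is a regular value. ■

Let us check (i) and (ii) for the networks of Theorem 4(c). We index the neurons by $\nu$. The component of $\nabla h_l$ along the $\nu$-th sphere is $a_\nu\sigma'(\langle w_\nu,\xi_l\rangle)$ times the projection of $\xi_l$ on $w_\nu^\perp$. The assumption on the outer weights implies that $a_\nu\neq0$.

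For (ii), at a critical point each $w_\nu$ is critical for $w\mapsto c_1\sigma(\langle w,\xi_i\rangle)+c_2\sigma(\langle w,\xi_j\rangle)$ on the sphere. Since $\sigma'>0$ and $\xi_i,\xi_j$ are independent, $w_\nu$ lies on the great circle through $\xi_i$ and $\xi_j$. On this circle the function is analytic. It is not constant, because its derivative is non-zero at $\xi_i$ if $c_2\ne0$, and at $\xi_j$ if $c_1\neq0$. So there are finitely many critical points.

For (i), fix $l\notin\{i,j\}$. If the bracket condition fails somewhere, then by following $\nabla h_l$ we see that it fails at a critical point $w$ of $h_l$. There, $w_\nu=\epsilon_\nu\xi_l$ with $\epsilon_\nu=\pm1$. On the $\nu$-th factor of $T_wM=(\xi_l^\perp)^k$, the Hessian of $h_l$ is multiplication by $-a_\nu\epsilon_\nu\sigma'(\epsilon_\nu)$. These $k$ eigenvalues are distinct.

Let $E\subset T_wM$ be the space spanned by the Lie algebra. Taking brackets with $\nabla h_l$, which vanishes at $w$, shows that $E$ is invariant under this Hessian. So $E$ contains separately each of the $k$ components of $\nabla h_q(w)$, for $q\notin\{i,j\}$. These components are non-zero multiples of the projection of $\xi_q$ on $\xi_l^\perp$, and those projections span $\xi_l^\perp$. Hence $E=T_wM$, a contradiction. The separation of identical units through distinct gains is an idea familiar from ensemble control, see Li and Khaneja [11].

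This ends the proof of Theorem 4. Corollary 5 follows from Corollary 3(i), since $K_{ii}\leqslant\max_{[-1,1]}(\sigma')^2\sum_\nu a_\nu^2$.

Corollary 5 has content as soon as $dh$ is onto at one point, since $h(M)$ then has non-empty interior. This holds for instance if $d\geqslant3$, $k\geqslant n$ and $\sigma$ is not a polynomial. Indeed, suppose that $\sum_ic_i\sigma(\langle\cdot,\xi_i\rangle)$ is constant on the sphere. Projecting on spherical harmonics gives $\sum_ic_i\Pi_q(\langle\xi_l,\xi_i\rangle)=0$ for all $l$ and infinitely many $q$, where $\Pi_q$ is the Gegenbauer polynomial normalized by $\Pi_q(1)=1$. As $\Pi_q\to0$ on $(-1,1)$, we get $c=0$. So the directional derivatives of $w\mapsto(\sigma(\langle w,\xi_i\rangle))_i$ span $\mathbb R^n$, and $n$ suitably placed neurons make $dh$ onto.

## A Three examples

**Example 12** Unstable minima exist. Let $K$ be the Gram matrix of a basis of unit vectors $u_1,\dots,u_n$ of $\mathbb R^n$, and put
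$$\gamma:=\sup_{|u|=1}\frac{\sum_i\langle u_i,u\rangle^4}{\sum_i\langle u_i,u\rangle^2}.$$
For $|z|_K=1$ we have $\sum_i|\tilde A_iz|_K^2\geqslant(1-\|K\|/n)|z|^2$ and $\sum_i\langle z,\tilde A_iz\rangle_K^2\leqslant\sum_iz_i^4\leqslant\gamma|z|^2$. Itô's formula gives
$$\mathcal L_K\ln|z|_K\geqslant\frac{|z|^2}{n}\Big[\frac\eta2\Big(1-\frac{\|K\|}{n}-2\gamma\Big)-1\Big].$$

Take $n$ large, and first place the $u_i$ almost uniformly on the unit sphere of a $10$-dimensional subspace. Then $\|K\|/n$ is close to $1/10$ and $\gamma$ is close to $1/4$. The ratio defining $\gamma$, extended by $0$ where its denominator vanishes, is continuous. So a small perturbation makes $K$ positive definite and irreducible while keeping these estimates.

For $\eta=7$ we obtain $\lambda(K)>0$, whereas $\lambda(K/4)<0$ by (3). Both inequalities persist under small perturbations. By Theorem 4(a), there are thus models on a torus of dimension $n$, satisfying (R) and (C), with an isolated global minimum of each kind. By Theorem 1, the stable one is selected with positive probability and the unstable one with probability zero. □

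**Example 13** Assumption (C) cannot be dropped. On the flat torus of dimension $n$, take $P=\mathrm{Id}$ and $h_i(x)=g(x_i)$, where $g$ is a Morse function. All the coefficients of $X_1$ are multiples of $g'(X_1)$, so $X_1$ never crosses a critical point of $g$. If it starts in a closed interval between two critical points on which $g\neq y_1$, the loss stays bounded away from zero. □

**Example 14** The theorems do not transfer to discrete SGD with small steps. Take $P=\mathrm{Id}$, and suppose that every $-\nabla f_i$ points strictly inwards on the boundary of a Euclidean ball disjoint from $\mathcal U$. This is an open condition on $h$, so it is compatible with (C). For small steps, the discrete algorithm never leaves the ball, since each step is a bounded non-negative combination of the $-\nabla f_i$. The diffusion does leave it, because Gaussian sample weights can be negative. For related differences between SGD and its diffusion approximation, see Shirokoff and Zaleski [17] and Li, Malladi and Arora [10]. For local convergence of the discrete algorithm near a manifold of minima, see Fehrman, Gess and Jentzen [5]. □
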